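# Permutation importance in high-dimensional random forests is a marginal filter

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which variables are selected by out-of-bag permutation importance (VIMP) when a random forest is grown among polynomially many noise variables. The outcome is binary and the algorithm is Breiman's own, with bootstrap samples, greedy splits and fully grown trees. We first find a sharp threshold on *mtry* for a case to reach a maximal subtree of a relevant variable. It depends on class prevalence through a large deviation constant. When *mtry* is below this threshold over the range of the regression function, the rescaled VIMP of every variable is bounded above and below by powers of its two-sample Kolmogorov–Smirnov distance. The forest then selects exactly the variables marginally associated with the outcome. It keeps useless proxies and discards variables that act only through interactions. For the default *mtry* this holds at every polynomial growth rate of the dimension, provided the class probabilities lie between 1/4 and 3/4.

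## Contents

1. Introduction
2. Binary trees and permutation VIMP
3. Splitting on a noise variable
4. The structure of a fully grown tree
5. Maximal subtrees
6. VIMP for forests
7. Example

## 1. Introduction

A random forest is a collection of binary trees, each grown on a bootstrap sample from $n$ observations of an outcome $Y$ and a covariate $\mathbf x\in\mathbb R^d$ [1, 2]. Each node is split on the best of $q$ randomly chosen variables, where $q$ is usually called *mtry*. The importance $\hat\Delta_v$ of $x_v$ is the average increase in out-of-bag error when $x_v$ is permuted. A major use of these values is to filter genomic data, in the hope that a forest judges each variable in the light of the others.

Ishwaran [3] began the theory of VIMP for trees with this application in mind. He found permutation intractable and analyzed a surrogate based on random daughter assignments. He proposed that *maximal subtrees* should also be the key to the permutation measure. He also raised the case of many noise variables, where all the candidates at a node can be uninformative.

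Later work has identified the target of permutation VIMP for an accurate predictor. Gregorutti, Michel and Saint-Pierre [4] studied the population quantity

$$
\mathbb E\{\mu(\mathbf x)-\mu(\mathbf x^{v})\}^2, \tag{1.1}
$$

where $\mu$ is the regression function and $\mathbf x^v$ has its $v$th coordinate replaced by an independent copy. Bénard, Da Veiga and Scornet [5] proved that $\hat\Delta_v$ converges to (1.1) for fixed $d$, if the trees are stopped early and their population versions are consistent; see also [6]. For growing $d$, Wang, Thakar, Schick and Fu [7] proved sure screening. They use subsamples of size $o(\sqrt n)$ and assume a lower bound on the expected VIMP of every relevant variable. Closest in spirit to our work, Soonaye, Pinot and Scornet [8] showed that impurity importance becomes proportional to depth as the number of noise variables increases. Their trees are population trees of prescribed depth in a linear model with independent covariates.

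Simulations disagree with (1.1). Correlated variables with no effect of their own receive importance [9, 10]. In high dimensions VIMP responds mainly to marginal effects [11], and paired importance values seldom detect interactions [12].

We prove that these findings describe the large sample behavior of the unmodified algorithm. Let $Y$ be binary, and let $\kappa_v$ be the Kolmogorov–Smirnov distance between the laws of $x_v$ in the two classes. Let $\Lambda$ be $q/d$ times the mean depth at which a new case terminates. Under an explicit upper bound on $q$, Theorem 2 shows that

$$
c_0\kappa_v^8-o_P(1)\ \le\ \hat\Delta_v/\Lambda\ \le\ \kappa_v/2+o_P(1)
\qquad\text{uniformly in } v\le d. \tag{1.2}
$$

So the forest selects the same variables as the univariate Kolmogorov filter of Mai and Zou [13]. We assume no smoothness, additivity or consistency, and the relevant variables may be arbitrarily dependent.

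It is familiar that a relevant variable is rarely a candidate when $q/d$ is small [14, Section 15.3.4]. The consequences depend on how deep the trees are, and Theorem 1 settles this. Noise variables tend to cut small groups off the end of a node [1, 15, 16]. With many candidates and unequal classes, this preference makes the typical depth a power of $n$, whose exponent we compute. For (1.2) we must also show that the overfitted subtree beneath an informative split preserves, on average, what that split has found.

The scope of the results should be noted. The outcome is binary, the noise variables are independent, and $q$ is polynomially smaller than $d$. This includes the classification default $q=\lfloor\sqrt d\rfloor$ but not $q=d/3$. We do not determine VIMP above the threshold.

## 2. Binary trees and permutation VIMP

Let $Y\in\{0,1\}$, $\pi=\mathbb P(Y=1)\in(0,1)$ and $\mu(\mathbf x)=\mathbb P(Y=1\mid\mathbf x)$. Every $x_v$ has a continuous distribution function. We call $x_1,\dots,x_s$ the *core* variables. Their joint law with $Y$ does not change with $n$ and is otherwise arbitrary. The other $d-s$ variables are *noise*: they are independent of each other and of $(x_1,\dots,x_s,Y)$. Throughout,

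$$
d=n^{\alpha+o(1)},\qquad q=n^{\gamma+o(1)},\qquad 0<\gamma<\alpha .
$$

Let $J$ be the smallest closed interval containing $\mu(\mathbf x)$ almost surely. With $F_{v,y}(c)=\mathbb P(x_v\le c\mid Y=y)$, put

$$
\kappa_v=\sup_c|F_{v,1}(c)-F_{v,0}(c)|,\qquad
\Gamma_v(c)=\operatorname{Cov}(Y,1\{x_v\le c\})=\pi(1-\pi)\{F_{v,1}(c)-F_{v,0}(c)\}.
$$

Thus $\kappa_v=0$ exactly when $x_v$ is independent of $Y$.

DEFINITION 1. The learning data $\mathscr L$ are $n$ independent copies of $(Y,\mathbf x)$. Draw a bootstrap sample of size $n$, and let the *weight* $w_i$ be the multiplicity of case $i$. A node $t$ holds $m_t$ distinct in-bag cases, of total weight $W_t$. If their outcomes agree, $t$ is terminal and predicts that outcome. Otherwise $q$ variables, drawn without replacement, are *offered* at $t$. Among the splits $x_v\le c$ on these variables we make the one with the largest *gain*

$$
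\frac{S^2W_t}{W_LW_R},\qquad S=\sum_{i\text{ left}}w_i(Y_i-\bar Y_t). \tag{2.1}
$$

Here $\bar Y_t$ is the weighted mean and $W_L,W_R$ are the weights of the daughters. Ties between variables are broken by independent uniform labels, and ties within a variable by rank. The cut is placed between the two adjacent in-bag values by any fixed rule, such as the midpoint. The prediction of the resulting tree is $T(\mathbf x)$.

The gain is the decrease in the sum of squares, which for binary outcomes is the Gini criterion. Since the rule for placing a cut is arbitrary and may depend on the variable, we can take the noise variables to be uniform on $[0,1]$. We write $|t|$ for the volume of $t$ in the noise coordinates.

DEFINITION 2. Let $V$ be a set of one or two variables. Draw a random permutation $\sigma$ of the out-of-bag set $O$, and let $\mathbf x_i^V$ be $\mathbf x_i$ with its $V$-coordinates taken from $\mathbf x_{\sigma(i)}$. Put

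$$
\hat\Delta_V(T)=\frac1{|O|}\sum_{i\in O}\Big[\{Y_i-T(\mathbf x_i^V)\}^2-\{Y_i-T(\mathbf x_i)\}^2\Big],
$$

with value zero if $O$ is empty. The VIMP $\hat\Delta_V$ is the average over $B$ trees grown independently given $\mathscr L$. The paired association value is $\hat A_{v,v'}=\hat\Delta_{\{v,v'\}}-\hat\Delta_v-\hat\Delta_{v'}$.

Association values were introduced in [3]. As there, a *maximal $v$-subtree* is a subtree whose root is split on $x_v$ and has no ancestor split on $x_v$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. For example, $\mathbb P(w_i\ge k)\le1/k!$, so w.o.p. all weights are at most $\bar w=\log n/\sqrt{\log\log n}$. Positive constants $C,c_0,c_1$ depend only on $\pi,\alpha,\gamma$ unless indicated, and may change from line to line. Inequalities are asserted for large $n$.

## 3. Splitting on a noise variable

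### 3.1. The depth exponent

Let $w$ be Poisson(1) and let $y$ be an independent Bernoulli($u$) variable, $0<u<1$. Put $X_a=w\{2a(y-u)-a^2\}$ and define

$$
\theta_0(u)=\frac1{4u(1-u)},\qquad
\theta_*(u)=\max\{\theta\ge0:\ \mathbb Ee^{\theta X_a}\le1\text{ for all }a\in\mathbb R\},
$$

$$
\chi(u)=\frac{\theta_0(u)}{\theta_*(u)}-1,\qquad h(u)=\min\{1,\gamma\chi(u)\}. \tag{3.1}
$$

Set $h(0)=h(1)=1$ and $\bar h=\sup_{u\in J}h(u)$.

The rate $\theta_0$ will govern the gain of a central split, and $\theta_*$ that of the best split. The latter is a bootstrap analog of the Kearns–Saul constant [17]. A similar competition between long and logarithmic windows is known for scan statistics [18].

**Lemma 1.** *The function $\theta_*$ is bounded away from zero. We have $\chi\ge0$, and $\chi(u)>0$ if $u\ne1/2$. On $[1/4,3/4]$ we have $\chi\le0.93$.*

PROOF. Write $\mathbb Ee^{wx}=\exp(e^x-1)=1+x+x^2\varphi(x)$. Then $\varphi'>0$ and $\varphi(0)=1$. With $z=y-u$,

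$$
\mathbb Ee^{\theta X_a}-1=\theta a^2\Big\{\theta\,\mathbb E\big[(2z-a)^2\varphi(\theta a(2z-a))\big]-1\Big\}. \tag{3.2}
$$

Only $a\in[-u,1-u]$ need be considered, since moving $a$ into this interval increases $X_a$. Hence all sufficiently small $\theta$ are admissible, uniformly in $u$. Letting $a\to0$ gives $\theta_*\le\theta_0$. At $\theta=\theta_0$ the expression in braces vanishes at $a=0$, with derivative $8\theta_0^2\varphi'(0)\mathbb Ez^3$. So $\theta_0$ is not admissible if $u\ne1/2$.

For the last claim take $\theta=0.52\,\theta_0$. By symmetry we may assume $0\le a\le1-u$. The argument of $\varphi$ is nonpositive when $y=0$ and at most $0.39$ when $y=1$, and $\varphi(0.39)<1.5$. The expectation in braces is therefore at most

$$
1.5u(2-2u-a)^2+(1-u)(2u+a)^2,
$$

which is convex in $a$. Multiplied by $\theta$, it is at most $0.78$ at $a=0$, and equals $0.13(1/u+3.5-u/2)<1$ at $a=1-u$. Thus $\theta_*\ge0.52\,\theta_0$. □

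### 3.2. The tail of the gain

The *type* of an in-bag case is $(w_i,Y_i)$. Let $\rho_u$ be the law of $(w,y)$ given $w\ge1$. This conditioning does not change the inequality defining $\theta_*$. For fixed $\delta>0$, call a set of $m\le n$ cases *$u$-regular* if $m\ge n^\delta$, all weights are at most $\bar w$, and every type frequency is within $n^{-\delta}$ of its probability under $\rho_u$.

A split is *small* if one daughter has at most $k_0=\log^5n$ cases. It is *balanced* if each daughter has at least a quarter of the weight.

**Lemma 2.** *Order a $u$-regular set by independent uniform values $z_i$. Let $g/\log n$ stay in a compact subset of $(0,\infty)$ and $u$ in a compact subset of $(0,1)$. Then, uniformly:*

(a) *some split has gain at least $g$ with probability at most $n^{o(1)}e^{-\theta_*g}$;*

(b) *some split that is not small has gain at least $g$ with probability at most $n^{o(1)}e^{-\theta_0g}$;*

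(c) *the best split is balanced and has gain at least $g$ with probability at least $n^{-o(1)}e^{-\theta_0g}$.*

*For fixed $u$, the probability in* (a) *is also at least $n^{-o(1)}e^{-\theta_*g}$.*

PROOF. Put $b_i=w_i(Y_i-\bar Y)$. Then $\sum b_i=0$ and $|b_i|\le\bar w$. Since $\mathbb Ew^2=2\,\mathbb Ew$, regularity gives $Q:=\sum b_i^2\sim W/(2\theta_0)$. The split at $r$ has $S(r)=\sum b_i(1\{z_i\le r\}-r)$.

(b) By Bernstein's inequality, w.o.p. all splits that are not small have $\min(r,1-r)\ge k_0/(2m)$, and $W_LW_R\sim r(1-r)W^2$ uniformly in that range. Fix a small $\eta>0$, and cover $[k_0/(2m),1/2]$ by $O(\log n)$ intervals $[r/(1+\eta),r]$ with $r\le1/2$. A gain of at least $g$ at a point $r'$ of such an interval implies

$$
\frac{S(r')^2}{(1-r')^2}\ge(1-3\eta)\,gW\frac r{1-r}.
$$

The process $S(r)/(1-r)$ is a martingale, $\operatorname{Var}S(r)=Qr(1-r)$, and $\bar w\sqrt g=o(\sqrt{mr})$. Doob's inequality with Bernstein's exponential moment bound gives this event probability at most $2e^{-(1-4\eta)\theta_0g}$. Sum over the intervals, treat $r>1/2$ by reflection, and let $\eta\downarrow0$.

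(a) Let the first $k\le k_0$ cases have weight $W_k$, and let $Z$ be their sum of $w_i(Y_i-u)$. Regularity gives

$$
\text{gain}=Z^2/W_k+o(1)=\max_a\sum_{i\le k}X_{a,i}+o(1). \tag{3.3}
$$

The maximizer $Z/W_k$ lies in a deterministic set of polylogarithmic size. Since $X_a\le w$ and $\bar w=o(\log n)$, the average of $e^{\theta_*X_a}$ over the $m$ cases is at most $1+n^{-\delta/2}$. Exponential moments of sums are no larger without replacement than with replacement [19]. So the sum in (3.3) exceeds $g-1$ with probability at most $2e^{-\theta_*(g-1)}$. Sum over $a$, $k$ and the two ends, and add (b).

(c) Let $G$ be the gain at $r=1/2$. Then $G\ge(\sum\pm b_i)^2/W$, with independent fair signs. Kolmogorov's lower exponential bound [20, Theorem 5.2.2] gives $\mathbb P(\sum\pm b_i>x\sqrt Q)\ge e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $x\bar w/\sqrt Q\to0$. Hence $\mathbb P(G\ge g)\ge n^{-o(1)}e^{-\theta_0g}$.

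W.o.p. both halves have weight $(1+o(1))W/2$ and are $u$-regular with $\delta/3$ in place of $\delta$. Given such halves, (a) shows that with probability $1-o(1)$ no split of either half, regarded as a node, has gain above $g/10$.

A gain is the squared length of the projection of $Y$ on a centered indicator, in the weighted inner product. An unbalanced split has a daughter $A$, of weight less than $W/4$, inside one half $H$. Its centered indicator is the orthogonal sum

$$
\Big(1_A-\frac{W_A}{W_H}1_H\Big)+\frac{W_A}{W_H}\Big(1_H-\frac{W_H}W\Big).
$$

The second term carries the fraction $W_A(W-W_H)/\{W_H(W-W_A)\}\le1/3+o(1)$ of the squared length. So the square root of the gain is at most $\sqrt{g/10}+0.6\sqrt G<\sqrt G$, and this split is not the best.

For the last claim fix $\theta>\theta_*$. Choose $a$ and $w_0$ with $\mathbb E_{\rho_u}[e^{\theta X_a};w\le w_0]>1$. This expectation is less than one at $\theta=0$, so it equals one at some $\theta'\in(0,\theta)$. By convexity, $X_a$ has a positive mean $\lambda$ under the tilted law $e^{\theta'X_a}1\{w\le w_0\}\rho_u$. Take $k=\lceil(1+\eta)g/\lambda\rceil$. Under the tilted law, a sum of $k$ independent terms lies in $[g+1,(1+2\eta)g]$ with probability tending to one. Under $\rho_u$ this event, with all weights at most $w_0$, thus has probability at least $\frac12e^{-\theta'(1+2\eta)g}$. Regularity changes the probability of each such sequence of types by a factor $1+o(1)$. Apply (3.3), and let $\eta\downarrow0$ and $\theta\downarrow\theta_*$. □

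## 4. The structure of a fully grown tree

It is convenient to draw candidates in advance. Give each possible node address $t$ the set $C_t$ of its core candidates, an independent random list of $q$ distinct noise variables, and tie-breaking labels. The actual candidates are $C_t$ and the first $q-|C_t|$ variables on the list. For a core variable $v$,

$$
\mathbb P(v\in C_t)=q/d,\qquad \mathbb P(C_t=\{v\})\sim q/d .
$$

Besides $T$, we grow two auxiliary trees on the same bootstrap sample.

* The tree $T^0$ uses the noise lists everywhere. It does not depend on the sets $C_t$ or on the core values. An internal node $t$ of $T^0$ is an *entry node* if it is the first on its path with $C_t\ne\emptyset$.
* The tree $T^1$ uses the actual candidates down to and including the entry nodes, and the noise lists beneath them.

Let $D(U)$ be the mean depth at which a new case terminates in a tree $U$. Thus $D(T^0)=\sum|t|$, summed over internal nodes.

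### 4.1. Boxes

The first lemma is a uniform concentration bound of the kind used in [21]. Put $\xi_\ell=(\ell+\log n)\log n$.

**Lemma 3.** *W.o.p. the following holds for every $\ell\le n$ and every box $A$ defined by at most $\ell$ inequalities. Let $\nu$ be the number of learning cases in $A$, in-bag or not, and let $E=C(\sqrt{\nu\xi_\ell}+\xi_\ell)$.*

(a) *The weight of $A$ is within $E$ of $\nu$. For some $u\in J$, the count of every type is within $E$ of $(1-e^{-1})\nu$ times its probability under $\rho_u$.*

(b) *If $A$ involves only noise variables, we may take $u=\pi$. Moreover, for every core $v$, every $c$ and $y$, and $\omega_i$ equal to either $w_i$ or $1\{w_i\ge1\}/(1-e^{-1})$,*

$$
\Big|\sum_{\mathbf x_i\in A}\omega_i1\{Y_i=y,\ x_{iv}\le c\}-\nu\,\mathbb P(Y=y,\ x_v\le c)\Big|\le E .
$$

(c) *If $A$ involves only noise variables, then $\big|\nu-n|A|\big|\le C(\sqrt{n\xi_\ell}+\xi_\ell)$.*

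PROOF. Bootstrap weights are independent Poisson(1) variables conditioned on an event of probability of order $n^{-1/2}$, so we may take them to be Poisson. For (a) condition on all covariates, and let $u$ be the average of $\mu(\mathbf x_i)$ in $A$. For (b) condition only on the noise variables, and reduce by monotonicity to $n+1$ quantiles $c$. The boxes determine at most $\{2d(n+1)\}^\ell$ sets of cases. Bernstein's inequality bounds each failure probability by $e^{-C'\xi_\ell}$, where $C'$ grows with $C$. A union bound proves (a) and (b). For (c), apply the same argument to the binomial counts of boxes with endpoints in $n^{-2}\mathbb Z$, and bracket $A$ between two of them. □

### 4.2. An upper bound on depth

A noise variable is *fresh* at $t$ if it was offered at no strict ancestor of $t$, and *stale* otherwise. The *score* of a candidate is the pair (best gain, label), ordered lexicographically. Let $p_t$ be the probability that a uniformly random ordering of the cases in $t$, with a new label, would beat the winning score at $t$.

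Let $U$ be one of the three trees. Put $h_U=h(\pi)$ for $T^0$ and $h_U=\bar h$ for the other two. When $h_U<\alpha-\gamma$, fix any $\eta>0$ with $h_U+3\eta<\alpha-\gamma$, and set $H=n^{h_U+\eta}$. Call a node *sound* if

* its depth is at most $H$;
* $p_r\le q^{-1/2}$ at each strict ancestor $r$;
* no noise variable was offered at more than $\log n$ strict ancestors.

The *history* $\mathscr H_t$ contains the weights and the in-bag outcomes and core values. For each strict ancestor $r$ it also contains $C_r$, the candidates used, the winner, its label, and all its in-bag values.

**Lemma 4.** *Suppose $h_U<\alpha-\gamma$. At a sound node $t$, a stale variable wins with probability at most $n^{-\eta}$ given $\mathscr H_t$. W.o.p. every node of $U$ is sound.*

PROOF. The history determines the cases and the winning score at each ancestor. About a noise variable that has not won, it says only that its score was lower whenever it was offered. Given $\mathscr H_t$, the columns of these variables are therefore independent, and the fresh ones are uniform. At a sound node, a former loser is conditioned on an event of probability at least $1-q^{-1/2}\log n\ge1/2$. Its column has density at most 2.

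There are at most $H$ former winners and $Hq$ stale variables. So a former winner or a core variable is offered with probability at most $n^{-2\eta}$. The expected number of former losers offered is at most $qn^{-2\eta}$, and w.o.p. at least $q/2$ candidates are fresh. A former loser beats $q/2$ fresh candidates with probability at most $4/q$. This proves the first claim.

With $q/2$ fresh candidates, $p_t$ is at most the minimum of $q/2$ independent uniforms, so w.o.p. $p_t\le q^{-1/2}$. We may sum conditional failure probabilities over addresses, because a tree has fewer than $2n$ nodes. Along the first $H$ steps of the path of an in-bag case, a given variable is offered more than $\log n$ times with probability at most $1/\lfloor\log n\rfloor!$. Hence w.o.p. all nodes of depth at most $H$ are sound.

It remains to bound the depth. This is trivial if $h_U=1$, so assume $h_U<1$. Put $H_1=n^{h_U+\eta/3}$ and $H_2=n^{h_U+2\eta/3}$. By Lemma 3, w.o.p. each node of depth at most $H_1$ with at least $H_2$ cases is $u$-regular with $\delta=\eta/7$. Here $u=\pi$ for $T^0$ and $u\in J$ otherwise. In both cases $u$ lies in a compact subset of $(0,1)$ and $\gamma\chi(u)\le h_U$.

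At such a node, if it is sound, take $g=(1+\epsilon)\log q/\theta_*(u)$. With probability at least $1/2$, no former winner or core variable is offered and $q/2$ candidates are fresh. Fix such a candidate set and one fresh member. By Lemma 2(a) and the density bound, all the other members have gain below $g$ with probability at least $1/2$. Intersect this with the independent event in Lemma 2(c) for the chosen member. These intersections are disjoint for different members. For small $\epsilon$, the split is therefore balanced with conditional probability at least

$$
n^{-o(1)}q\,e^{-\theta_0g}=n^{-o(1)}q^{-\chi-\epsilon(1+\chi)}\ge n^{-h_U-\eta/6}.
$$

A path contains only $O(\log n)$ balanced splits. By a binomial tail bound, w.o.p. the path of every in-bag case ends, or reaches a node with fewer than $H_2$ cases, within $H_1$ steps. Its length is then at most $H_1+H_2<H$. □

### 4.3. The number of splits

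**Lemma 5.** *If every node is sound and all weights are at most $\bar w$, the number $N_t$ of splits at or beneath $t$ satisfies*

$$
N_t\le1+C\,\frac{\min(W_t,\ m_t\log\log n)}{\log n}.
$$

PROOF. Let $\Phi_t$ be the logarithm of the number of distinct arrangements of the types in $t$. There are at most $2\bar w$ types, so $\Phi_t\le m_t\log(2\bar w)$. If types $(w,y)$ are drawn independently with probabilities $2^{-w-1}$, each arrangement has probability at least $4^{-W_t}$. Hence also $\Phi_t\le W_t\log4$.

Consider a split of a node $r$. The probability that a random ordering reproduces its left and right type counts is $P=\exp(\Phi_L+\Phi_R-\Phi_r)$. We claim that $P<q^{-1/10}$ unless both daughters are pure.

Suppose otherwise. The best gain at an impure node is positive, so we may assume the left daughter has the larger mean. Let $f>0$ be the larger of the fraction of zeros among left cases and the fraction of ones among right cases. Moving a zero to the right, or a one to the left, strictly lowers the sum of squares, even before the means are refitted. Given the type counts, such a case is next to the cut with probability at least $f$. Hence $Pf\le p_r$, and $f\le q^{-2/5}$.

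Since $f>0$, one daughter has at least $q^{2/5}$ cases. By symmetry let it be the left. The last case of a random ordering is a zero with probability at least $P/2$, so at least this fraction of the node consists of zeros. The first $k=\lfloor q^{1/5}\rfloor$ cases are all ones with probability at least $P(1-kf)\ge P/2$. Thus $P/2\le(1-P/2)^k$, which is false for large $q$. This proves the claim.

By telescoping, at most $10\Phi_t/\log q$ splits at or beneath $t$ have an impure daughter. Every other split is at $t$ or at a daughter of one of these. So $N_t\le1+20\Phi_t/\log q$. □

### 4.4. Terminal values

Variables that have already won need separate treatment. Fix a noise variable $x_j$. A *script* lists some depths, each with a rank and a direction. The *scripted path* starts at the root. At a listed depth it splits on $x_j$ at the listed rank and takes the listed direction. At other depths it makes the best split with $x_j$ excluded, and follows a fixed rule, such as taking the daughter containing a given case. It stops if an instruction cannot be carried out.

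At a listed depth, reveal about $x_j$ only the two sets of cases and the nearest value on the discarded side. Other steps do not inspect $x_j$. Induction gives:

> (S) Given the past of a scripted path, the values of $x_j$ in its current node are independent and uniform on a known interval, which contains the $j$th side of the node.

Every actual path is the scripted path whose script lists the wins of $x_j$.

For a daughter $t$ of an entry node in $T^1$, let $\bar T_t$ be the average prediction of its subtree over the noise coordinates of $t$. Let $u_t$ be the unweighted fraction of ones among its cases.

**Lemma 6.** *Suppose $\bar h<\alpha-\gamma$. There is an event $\mathscr G$, holding w.o.p., such that for every $\epsilon>0$ and every such node $t$,*

$$
\mathbb P\big(\mathscr G,\ |\bar T_t-u_t|>\epsilon\mid\mathscr H_t\big)\le C_\epsilon\big(m_t^{-3/2}+n^{-\eta/2}\big).
$$

PROOF. For a node $r$ split on a noise variable, let $k_r$ be the number of cases in its smaller daughter. With $L$ its left daughter, put $e_r=\big|m_r|L|/|r|-m_L\big|$.

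We first show that w.o.p.

$$
e_r\le C\sqrt{k_r}\,\log^3n\qquad\text{for all such }r. \tag{4.1}
$$

By Bernstein's inequality, $m\le n$ uniform order statistics satisfy

$$
|mz_{(k)}-k|\le\sqrt{\min(k,m+1-k)}\,\log^3n\qquad\text{for all }k,
$$

except with probability $e^{-c_1\log^3n}$. A sound node is specified by a variable $j$, a case to follow, a depth and a script with at most $\log n$ entries. There are $e^{O(\log^2n)}$ choices. By (S), w.o.p. the bound holds for all of them, relative to the interval in (S). The side of the node lies within that interval and contains all $m$ values. Passing to the side therefore changes relative positions by $O(m^{-1}\log^3n)$ when $m\ge8\log^3n$. For smaller $m$, (4.1) is trivial.

Let $\mathscr G$ be the event that (4.1) and the hypotheses of Lemma 5 hold in $T^1$. Write $m=m_t$. The average prediction at a node is a volume-weighted average over its daughters, while the fraction of ones is a count-weighted average. They agree at terminal nodes. By induction,

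$$
m\,|\bar T_t-u_t|\le\sum_re_r,
$$

where $r$ runs over the splits at or beneath $t$.

The nodes with at least $k$ cases form a tree with at most $m/k$ leaves. So at most $m/k$ splits have $k_r\ge k$. The $i$th largest $k_r$ is thus at most $m/i$, and for any $N$ of the splits,

$$
\sum\sqrt{k_r}\le2\sqrt{Nm},\qquad\sum k_r\le m(1+\log m). \tag{4.2}
$$

Let $N'$ count the sound nodes at or beneath $t$ won by stale variables. Lemma 4 gives $\mathbb E(N'\mid\mathscr H_t)\le mn^{-\eta}$. On $\mathscr G$ these nodes contribute at most $C\sqrt{N'm}\log^3n$ to $\sum e_r$. By Markov's inequality, this exceeds $\epsilon m/2$ with probability at most $C_\epsilon n^{-\eta/2}$.

Now consider fresh winners. The nodes at which a given variable is offered while fresh hold disjoint sets of cases. At each of them, generate its values as a random ordering together with independent uniform order statistics. The division of cases throughout the subtree, and the identity of all winners, depend on the orderings but not on these order statistics. Condition on everything except the order statistics. The $e_r$ for fresh winners are then independent, and beta moments give $\mathbb Ee_r^4\le Ck_r^2$.

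When $N_t$ obeys Lemma 5, (4.2) bounds the mean of their sum by $C\sqrt{N_tm}$. This is at most $\epsilon m/4$ once $m$ and $n$ exceed a constant depending on $\epsilon$. The fourth central moment is at most $C(\sum k_r)^2$. So the sum exceeds $\epsilon m/2$ with probability at most $C_\epsilon(1+\log m)^2/m^2$. Bounded $m$ is covered by enlarging $C_\epsilon$. □

### 4.5. Large nodes

Fix $K\ge K_0$, where $K_0=K_0(\pi,\alpha,\gamma)$ is sufficiently large. Call a node of $T^0$ at depth $\ell$ *large* if it contains $\nu\ge K\xi_\ell$ learning cases. Ancestors of large nodes are large. On the event of Lemma 3, large nodes are internal.

**Lemma 7.**

(a) *Let $\kappa_v>0$ and $K=K_0\kappa_v^{-4}$. W.o.p., at every large node $t$ the best split on $x_v$ beats every split on a noise variable. Each of its daughters has at least $c_1\kappa_v^2m_t$ cases, and its cut $c$ satisfies $\Gamma_v(c)(u_L-u_R)\ge c_1\kappa_v^4$.*

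(b) *If $h(\pi)<\alpha-\gamma$, then w.o.p.*

$$
\sum_{t\text{ large}}|t|\ \ge\ c_1\max\{\log n,\ D(T^0)/K\}.
$$

PROOF. (a) Let $S(c)$ be as in (2.1) for $x_v$, and let $S'(c)$ be its unweighted analog. Lemma 3(b) gives, uniformly in $c$,

$$
S(c)/\nu=\Gamma_v(c)+O(K^{-1/2}),\qquad S'(c)/m_t=\Gamma_v(c)+O(K^{-1/2}). \tag{4.3}
$$

A gain is at least $4S^2/W_t$, so the best gain of $x_v$ is at least $c_1\kappa_v^2\nu$.

The gain of a noise split is at most the sum, over its daughters $A$, of $\{\sum_Aw_i(Y_i-\pi)\}^2/W_A$. Each term is $O(\xi_{\ell+1})$. This follows from Lemma 3(b) if $A$ contains more than a large multiple of $\xi_{\ell+1}$ learning cases, and from the trivial bound $W_A$ otherwise. Noise gains are therefore $O(\nu/K)$, and $x_v$ beats them.

Since $|S|\le\min(W_L,W_R)$, a gain is at most $2|S|$. At the best cut, (4.3) now shows that $\Gamma_v(c)$ and $S'(c)/m_t$ have the same sign and absolute values at least $c_1\kappa_v^2$. Finish with $|S'|\le\min(m_L,m_R)$ and $u_L-u_R=S'm_t/(m_Lm_R)$.

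(b) Let $\tau$ be the number of large nodes on the path of a new case. The sum in (b) is its mean. By Lemma 3(c), a node that is not large and has depth at most $\frac14\log_2n$ has volume at most $n^{-1/2+o(1)}$. There are at most $2n^{1/4}$ such nodes. So the mean of $\tau$ is at least $c_1\log n$.

The first node on the path that is not large has weight at most $CK\xi_\tau$. By Lemmas 4 and 5, the whole path has length at most $CK(\tau+\log n)$. Average over the new case. □

## 5. Maximal subtrees

We now show that the depth bound in Lemma 4 is attained. When the classes are unequal, the tree begins with a long run of small splits.

**Lemma 8.** *Fix $0<\eta<h(\pi)$ and $M\ge1$, and let $\ell\le\min(n^{h(\pi)-\eta},Md/q)$. With probability tending to one, $T^0$ has a node at depth $\ell$ with volume $1-o(1)$ that contains $n-o(n)$ learning cases.*

PROOF. Follow the daughter with more cases, stopping after $\ell$ steps or at the first split that is not small. At most $\ell k_0\le n^{1-\eta}k_0$ cases are lost before stopping. So w.o.p. all the nodes reached are $\pi$-regular for a fixed $\delta>0$.

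W.o.p. each of these nodes has at least $e^{-3M}q/2$ fresh candidates. Indeed, while the fraction $f$ of fresh variables is at least $e^{-3M}$, the number offered is w.o.p. between $fq/2$ and $2fq$. Each step then multiplies $f$ by at least $1-2q/(d-s)$, which keeps it above $e^{-3M}$.

Put $g=(1-\epsilon)\log q/\theta_*(\pi)$. By Lemma 2, a fresh candidate has gain at least $g$ with probability $q^{-1+\epsilon+o(1)}$. Hence w.o.p. all the winning gains are at least $g$.

Suppose the first split that is not small is made by $x_j$, after $k\ge0$ earlier wins of $x_j$. There are at most $\ell(2k_0\ell)^k$ choices for its depth and the script of the earlier wins. At each of these $k+1$ depths the node is regular, $x_j$ is offered, and $x_j$ achieves gain at least $g$. At the last depth it does so with a split that is not small. By (S) and Lemma 2(a,b), the total probability is at most

$$
d\,\ell\cdot\frac qd\,q^{-(1-\epsilon)(1+\chi)+o(1)}
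\sum_{k\ge0}\Big(2k_0\ell\cdot\frac qd\,q^{-1+\epsilon+o(1)}\Big)^k
\le\ell\,q^{-\chi+\epsilon(1+\chi)+o(1)},
$$

where $\chi=\chi(\pi)$. This tends to zero for small $\epsilon$. The node at depth $\ell$ therefore has weight $n-o(n)$. Since $\xi_\ell=o(n)$, Lemma 3(a,c) gives the conclusion. □

Let $R_n$ be the probability, over the data and the tree, that a new case enters a maximal $v$-subtree of $T$ for some core variable $v$.

**Theorem 1.** *Suppose $\kappa_v>0$ for some $v$.*

(a) *If $h(\pi)<\alpha-\gamma$, then $R_n=n^{h(\pi)-(\alpha-\gamma)+o(1)}\to0$.*

(b) *If $h(\pi)>\alpha-\gamma$, then $R_n\to1$.*

PROOF. (a) A case must meet an entry node before it can be split on a core variable. Thus $R_n\le s(q/d)\,\mathbb ED(T^0)$, and Lemma 4 gives the upper bound.

For the lower bound, apply Lemma 8 with $\ell=\lfloor n^{h(\pi)-\eta}\rfloor$. If $h(\pi)=0$, use the root alone and $\ell=1$. With probability tending to one, a new case passes through $\ell$ large nodes of $T^0$. Independently of this, with probability $(1+o(1))\ell q/d$ the first nonempty $C_t$ among them exists and equals $\{v\}$. By Lemma 7(a), $x_v$ wins there.

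(b) Apply Lemma 8 with $\ell=\lfloor Md/q\rfloor$. Until a core variable wins, $T$ can differ from $T^0$ along this path only at a node where $C_t\neq\emptyset$ and the winner in $T^0$ is among the last $s$ variables on the list. The order of each list is independent of $T^0$, so such a node exists with probability at most $s^2M/q$. With probability $1-e^{-M}+o(1)$, some node on the path has $v\in C_t$. By Lemma 7(a), a core variable wins at that node or earlier. Let $M\to\infty$. □

Below the threshold, most paths never use a core variable and all importance values are small. Screening depends only on their relative sizes, which we now determine.

## 6. VIMP for forests

Put $\Lambda=(q/d)\,\mathbb E\{D(T)\mid\mathscr L\}$. The next theorem uses $\bar h$ in place of $h(\pi)$ because a split on a core variable changes the prevalence beneath it.

**Theorem 2.** *Suppose $\bar h<\alpha-\gamma$ and $Bq/d\to\infty$. Then*

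$$
\Lambda=n^{h(\pi)-(\alpha-\gamma)+o_P(1)} .
$$

*There is a constant $c_0=c_0(\pi,\alpha,\gamma)>0$ such that, for every $\epsilon>0$, with probability tending to one,*

$$
c_0\kappa_v^8-\epsilon\ \le\ \frac{\hat\Delta_v}{\Lambda}\ \le\ \frac{\kappa_v}2+\epsilon
\qquad\text{and}\qquad
\frac{|\hat A_{v,v'}|}{\Lambda}\le\epsilon
$$

*simultaneously for all $v\ne v'$ in $\{1,\dots,d\}$.*

PROOF. Write $\mathbb E_*$ for expectation given $\mathscr L$. If an event holds w.o.p., its failure probability given $\mathscr L$ is $o_P(n^{-A})$ for every $A$. All the quantities below are polynomially bounded, so we discard such failures.

*Step 1: the scale.* Let $\Lambda^0=(q/d)\,\mathbb E_*D(T^0)$. Lemmas 4, 7(b) and 8 give $\mathbb E_*D(T^0)=n^{h(\pi)+o_P(1)}$, and this mean is at least $c_1\log n$ with probability tending to one.

A new case meets an entry node with conditional probability at most $s\Lambda^0$. Otherwise its paths in $T$ and $T^0$ agree. Both paths have length at most $H=n^{\bar h+\eta}$, and $Hq/d\to0$. Therefore

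$$
\Lambda/\Lambda^0\to1\ \text{ in probability},\qquad \frac qd\log n=O_P(\Lambda). \tag{6.1}
$$

*Step 2: out-of-bag and Monte Carlo error.* Let $\mathbf x^V$ be a new case $\mathbf x$ with its $V$-coordinates taken from an independent copy. For a fixed tree $U$, the increase in prediction error is

$$
\Delta_V(U)=\mathbb E\big[(1-2Y)\{U(\mathbf x^V)-U(\mathbf x)\}\mid U\big].
$$

Let $P_V$ be the probability, given $T$, that $\mathbf x$ enters a maximal $v$-subtree for some $v\in V$. Outside these subtrees the prediction is unchanged, so $|\Delta_V(T)|\le P_V$. Each variable is offered at a node with probability $q/d$, independently of the data and the ancestors. Hence $\mathbb E_*P_V\le2\Lambda$ for every $V$. Likewise, by Lemma 5, $T$ splits somewhere on $V$ with conditional probability at most $C(q/d)\,n/\log n$.

Given the weights, $T$ and $\sigma$, the out-of-bag cases are independent new observations. W.o.p. $|O|\ge n/3$ and $\sigma$ has at most $\log n$ fixed points. Divide the other indices into three classes, so that the pairs $\{i,\sigma(i)\}$ within a class are disjoint. In each class the summands of $\hat\Delta_V(T)$ are independent and bounded by one, with mean $\Delta_V(T)$ and second moment at most $P_V$. Bernstein's inequality gives

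$$
|\hat\Delta_V(T)-\Delta_V(T)|\le\epsilon P_V+C_{\epsilon,A}\frac{\log n}n\,1\{T\text{ splits on }V\}
$$

for all $V$ at once, except with probability $O(n^{-A})$. Taking $A>\alpha$ and using (6.1),

$$
\max_V\mathbb E_*|\hat\Delta_V(T)-\Delta_V(T)|=o_P(\Lambda).
$$

In particular, with probability tending to one, $\mathbb E_*\hat\Delta_V(T)^2\le3\Lambda$ for all $V$. Since $B\Lambda/\log n\to\infty$ in probability, Bernstein's inequality for the $B$ trees and a union bound yield

$$
\max_V|\hat\Delta_V-\mathbb E_*\Delta_V(T)|=o_P(\Lambda). \tag{6.2}
$$

Replacing a noise coordinate by an independent copy leaves all the relevant joint laws unchanged. So $\Delta_V(T)$ depends only on the core members of $V$, and is zero if there are none. From now on $V$ is one of finitely many sets of core variables.

*Step 3: reduction to maximal subtrees.* The trees $T$ and $T^1$ agree at a point unless its path in $T^1$ meets a second nonempty set $C_t$. The sets beneath entry nodes are independent of $T^1$. For either $\mathbf x$ or $\mathbf x^V$, disagreement thus has conditional probability at most $s\Lambda^0\cdot sHq/d=o_P(\Lambda)$. We may replace $T$ by $T^1$ in (6.2).

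In $T^1$, the roots of the maximal $v$-subtrees are the entry nodes split on $x_v$. At such a node, with cut $c_t$, the prediction averaged over the noise coordinates is $\bar T_R+(\bar T_L-\bar T_R)1\{x_v\le c_t\}$. Consequently,

$$
\Delta_V(T^1)=\sum_{v\in V}\ \sum_{\substack{t\text{ entry node}\\ \text{split on }x_v}}|t|\,\psi_t,
\qquad \psi_t=2\,\Gamma_v(c_t)(\bar T_L-\bar T_R). \tag{6.3}
$$

This is additive in $V$, which proves the claim about association values. Also $|\psi_t|\le\kappa_v/2$, so $|\mathbb E_*\Delta_v(T^1)|\le\kappa_v\Lambda^0/2$. This proves the upper bound, and both bounds when $\kappa_v=0$.

*Step 4: negative contributions.* Let $\kappa_v>0$ and fix a small $\epsilon>0$. At a node $t$ of $T^0$, let $m_{t,y}$ be the number of cases in class $y$, and $m_{t,y}(c)$ the number of these with $x_v\le c$. Call an entry node with $v\in C_t$ *bad* if either

1. $|m_{t,y}(c)-m_{t,y}F_{v,y}(c)|>\epsilon^3m_t$ for some $y$ and $c$; or
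2. it has a daughter $r$ in $T^1$ with $m_r\ge\epsilon^2m_t$ and $|\bar T_r-u_r|>\epsilon$.

Given the outcomes and $T^0$, the values of $x_v$ are independent with distribution functions $F_{v,Y_i}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the first event has probability at most $4e^{-2\epsilon^6m_t}$. Lemma 6 controls the second, since $|t|$ and $C_t$ are determined by the history of a daughter. Thus

$$
\mathbb E\sum_{t\text{ bad}}|t|
\le C_\epsilon\frac qd\,\mathbb E\sum_{t\text{ internal in }T^0}|t|\big(m_t^{-3/2}+n^{-\eta/2}\big)
\le C_\epsilon\frac qd\big(1+n^{h(\pi)-\eta/3}\big).
$$

The last step uses Lemma 4 and the fact that $m_t$ strictly decreases along a path. By Step 1 and Markov's inequality, $\mathbb E_*\sum_{t\text{ bad}}|t|=o_P(\Lambda)$.

We claim that $\psi_t\ge-2\epsilon$ at a node split on $x_v$ that is not bad. Write $F_y=F_{v,y}(c_t)$. The claim is immediate if $|F_1-F_0|\le\epsilon$, so by symmetry assume $F_1-F_0>\epsilon$. Let $u$ be the fraction of ones in $t$ and let $\lambda=m_L/m_t$. Then

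$$
\lambda(u_L-u)=(1-\lambda)(u-u_R)\ge u(1-u)(F_1-F_0)-\epsilon^3\ge-\epsilon^3 .
$$

If $\lambda\ge\epsilon^2$, then $\bar T_L\ge u_L-\epsilon\ge u-2\epsilon$. If $\lambda<\epsilon^2$, then $u\epsilon\le uF_1\le\lambda+\epsilon^3$, so $u\le2\epsilon$ and again $\bar T_L\ge u-2\epsilon$. The same argument on the right, using $1-F_0>\epsilon$, gives $\bar T_R\le u+2\epsilon$. Since $0<2\Gamma_v(c_t)\le1/2$, the claim follows.

*Step 5: positive contributions.* Take $K=K_0\kappa_v^{-4}$, and consider a large entry node with $C_t=\{v\}$ that is not bad. By Lemma 7(a), $x_v$ wins there, and $\psi_t\ge c_1\kappa_v^4$ if $\epsilon$ is small enough.

Given $\mathscr L$ and $T^0$, a node of depth at most $H$ is an entry node with $C_t=\{v\}$ with probability $(1+o(1))q/d$. By Lemma 7(b), the large nodes of this kind have conditional expected total volume at least $(c_1+o_P(1))\Lambda^0/K$. Combining this with Step 4 and (6.3),

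$$
\mathbb E_*\Delta_v(T^1)\ge\big\{c_0\kappa_v^8-2\epsilon-o_P(1)\big\}\Lambda .
$$

Since $\epsilon$ is arbitrarily small, (6.2) completes the proof. □

### 6.1. Implications for the default forest

Let $\mathscr M$ be the set of variables that are not independent of $Y$.

**Corollary 1.** *Let $q=\lfloor\sqrt d\rfloor$, $B/\sqrt d\to\infty$ and $\mathscr M\neq\emptyset$. Suppose either that $1/4\le\mu\le3/4$ and $\alpha>0$ is arbitrary, or that $\alpha>2$ and $\mu$ is arbitrary. With probability tending to one, the $|\mathscr M|$ variables with the largest VIMP are exactly those in $\mathscr M$. Their VIMP values are positive, and*

$$
\frac{\max_{v\notin\mathscr M}|\hat\Delta_v|}{\min_{v\in\mathscr M}\hat\Delta_v}\to0\qquad\text{in probability}.
$$

PROOF. Here $\gamma=\alpha-\gamma=\alpha/2$. In the first case Lemma 1 gives $\bar h\le0.93\gamma<\gamma$. In the second, $\bar h\le1<\gamma$. Apply Theorem 2. □

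**Remark 1.** The interval $[1/4,3/4]$ was chosen to allow a short verification. Any closed interval on which $\sup\chi<1$ will do. A rough numerical evaluation of (3.1), not used in the proofs, places the crossings $\chi=1$ near $0.12$ and $0.88$.

**Remark 2.** Formula (6.3) bears out the proposal in [3] that maximal subtrees govern permutation VIMP. To first order, VIMP is a sum over these subtrees. But a path entering one almost never meets another core variable, and so the sum reflects only marginal association.

## 7. Example

Let $(x_1,x_2)$ have density $(1+x_1x_2/2)/4$ on $[-1,1]^2$, let $x_3$ be independent and uniform on $[-1,1]$, and let

$$
\mu(\mathbf x)=\frac12+\frac{x_1(1+9x_3)}{40}.
$$

Then $1/4\le\mu\le3/4$. The variable $x_2$ is only a proxy for $x_1$, and its population importance (1.1) is zero. The interaction with $x_3$ accounts for $27/28$ of the variance of $\mu$. It is the kind of interaction that trees are expected to find, because a single split on $x_1$ gives $x_3$ a marginal effect in both daughters.

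However, $\operatorname{Cov}(Y,x_1)=1/120$ and $\operatorname{Cov}(Y,x_2)=1/720$, while $\mathbb P(Y=1\mid x_3)=1/2$. So $\mathscr M=\{1,2\}$.

Add $\lfloor n^\alpha\rfloor$ noise variables, for any $\alpha>0$, and grow $B\gg\sqrt d$ trees with the default *mtry*. By Corollary 1, with probability tending to one the two top-ranked variables are $x_1$ and $x_2$, and $\hat\Delta_3/\hat\Delta_2\to0$ in probability. By Theorem 2, the association value $\hat A_{1,3}$ is also negligible beside the VIMP of the proxy.
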